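\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,booktabs,titlesec}
\titleformat{\section}[block]{\centering\normalfont}{\thesection.}{0.5em}{\MakeUppercase}
\titleformat{\subsection}[runin]{\normalfont}{\thesubsection.}{0.4em}{\bfseries}[.]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\cv}{\operatorname{cv}}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bfseries\large A CHORD ARGUMENT FOR INFERENCE IN\\ DONUT REGRESSION DISCONTINUITY DESIGNS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noack and Rothe show how to test whether donut and conventional regression discontinuity estimates differ by more than noise and smoothing bias can explain. The difficult step in their proof is a finite-sample bound on the bias of the difference. We obtain this bound in a few lines from Jacobi's observation that a least squares line is an average of chords. The same lines cover their second test and their confidence interval. We give complete proofs of validity for all three procedures under both small and large donut asymptotics, and of their theorem on point estimation. The large donut results need a mild condition on the kernel that the original statements omit. The usual kernels satisfy it, and we show by example that the results are false if it is dropped.
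\end{abstract}

\section{Introduction}

In a regression discontinuity (RD) design, a treatment effect is commonly estimated by the gap between two lines fitted on either side of a cutoff \citep{hahn2001}. When the observations nearest to the cutoff are suspect, researchers often delete them and fit the lines again. This ``donut'' estimate can differ considerably from the conventional one, as \citet{barreca2011} found in a study of infant mortality. To judge such a difference, one must know how much of it could be due to curvature of the regression function.

\citet{noack2026}, henceforth NR, answer this question under a bound on the second derivative. Their Theorem~3 states that a bias-aware test comparing the two estimates has asymptotically correct size, uniformly over the function class. We regard it as their main theorem, since it rests on their principal new argument: a proof that, in every sample, a quadratic on each side of the cutoff maximizes the bias of the difference. Their Theorems~2 and~4 are companion results for a confidence interval and a second test, and their Theorem~1 describes the donut estimator itself. We prove all four.

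For a single local linear estimator, the worst-case bias is known from \citet{armstrong2020} and \citet{kolesar2018}. Armstrong and Koles\'ar write the bias as an integral of the second derivative against a piecewise linear function, and determine the sign of that function. For the differences used in the tests, the only proof we know of is that of NR, which follows the same route. It distinguishes five cases, three for the first test and two for the second. The hardest case tracks the sign changes of the derivative of the piecewise linear function. This requires two ratios of sample moments to be monotone in the donut size, which NR show by deleting design points one at a time and factoring the resulting changes.

Our argument needs none of these steps. A least squares line is an average of the chords through pairs of data points \citep{jacobi1841,berman1988}. If the data lie on a convex function, every chord through two points beyond the donut hole passes below the function inside the hole, by a margin that grows toward the cutoff. So the donut line does too. Restoring the deleted points changes this line by the fit to a nonnegative, nonincreasing function. All chords of such a function have nonnegative intercepts, so the intercept cannot fall. Applying this to a quadratic plus or minus the regression function gives the bias bound.

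To pass from the bias bound to valid inference we follow the plan of \citet{armstrong2018,armstrong2020} and NR. This plan requires that no observation carry a dominant weight, which NR attribute to standard calculations. We prove it by counting. Doing so reveals that, for large donuts, the kernel must not vanish too quickly at the edge of its support. The only non-elementary result we use without proof is the Berry--Esseen inequality.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:point} states the result on point estimation, Section~\ref{sec:inference} states those on inference, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:proofs} contains the proofs and Appendix~\ref{app:kernel} the counterexample.

\section{Setup}\label{sec:setup}

\subsection{Estimator and Estimand}
We use the model of NR. The pairs $(Y_i,X_i)$, $i=1,\dots,n$, are independent and identically distributed, and the cutoff is zero. Let $\mu(x)$ and $\sigma^2(x)$ be the mean and variance of $Y_i$ given $X_i=x$, and let $\mathcal X_n=(X_1,\dots,X_n)$. Subscripts $+$ and $-$ on a regression, variance or density function denote its right and left limits at zero.

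Fix a kernel $K$, a bandwidth $h$ and a donut size $d\in[0,h)$. On each side of the cutoff, fit a line by least squares with weights $K(X_i/h)\ind{|X_i|\ge d}$. The donut estimator is the right intercept minus the left one. It has the form
\[
\wh\tau(h,d)=\sum_i w_i(h,d)Y_i,
\]
where the $w_i(h,d)$ are functions of $\mathcal X_n$. The conventional estimator is $\wh\tau(h,0)$.

Let $\mathcal F(M)$ consist of the functions $m_1(x)\ind{x\ge0}+m_0(x)\ind{x<0}$ with $m_0,m_1$ twice differentiable and $|m_0''|,|m_1''|\le M$. The target is the jump $\tau^*=\mu^*_+-\mu^*_-$ of a function $\mu^*\in\mathcal F(M)$ that equals $\mu$ on $\{|x|\ge d\}$. The null hypothesis $H_0$ of the specification tests is that $\mu^*=\mu$ on $(-d,d)$ as well.

\subsection{Three Statistics}
We write $D$ for any one of the following quantities, and $v_i$ for the coefficient of $Y_i$ in $D$.
\begin{center}
\begin{tabular}{llll}
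\toprule
& Procedure & $D$ & $v_i$\\
\midrule
(a) & Confidence interval & $\wh\tau(h,d)-\tau^*$ & $w_i(h,d)$\\
(b) & $\Delta$ test & $\wh\tau(h,d)-\wh\tau(h,0)$ & $w_i(h,d)-w_i(h,0)$\\
(c) & $\Gamma$ test & $\wh\tau(h,d)-\wh\tau(d,0)$ & $w_i(h,d)-w_i(d,0)$\\
\bottomrule
\end{tabular}
\end{center}
For (b) and (c) we always take $d>0$ and work under $H_0$. Define
\[
b=\E(D\mid\mathcal X_n),\qquad
s^2=\sum_i v_i^2\sigma^2(X_i),\qquad
\bar b=-\frac M2\sum_i v_iX_i^2\sgn(X_i).
\]

\subsection{Asymptotic Regimes and Regularity Conditions}
The first five assumptions are those of NR, with their numbering.

\begin{assumption}[Small Donut]\label{as:small}
The ratio $c=d/h\in[0,1)$ is constant, $h\to0$, and $nh\to\infty$.
\end{assumption}

\begin{assumption}[Large Donut]\label{as:large}
The number $d>0$ is constant, $h\to d$, and $n(h-d)\to\infty$.
\end{assumption}

\begin{assumption}\label{as:x}
$X_i$ has a density $f$, continuous on each side of zero with limits $f_\pm$. On a fixed open interval containing $[-d,d]$, it lies between two positive constants.
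\end{assumption}

\begin{assumption}\label{as:y}
For some $q>2$, $\E(|Y_i-\mu(X_i)|^q\mid X_i=x)$ is bounded in $x$. The function $\sigma^2$ has a positive lower bound and is Lipschitz on each side of zero.
\end{assumption}

\begin{assumption}\label{as:k}
$K$ is a bounded, even probability density that vanishes outside $[-1,1]$ and has a continuous derivative on $(0,1)$.
\end{assumption}

In statements that are uniform over $\mathcal F(M)$, the distribution of $X_i$ and the constants in Assumption~\ref{as:y} are held fixed.

These assumptions allow $K$ to vanish on all of $(d/h,1)$, in which case the donut estimator does not exist. We therefore need to say that the kernel uses the data. For an interval $I$, let $\rho(I)$ be the average of $K$ over $I$ divided by its supremum over $I$, with $0/0=0$.

\begin{assumption}\label{as:nd}
$\liminf_n\rho((d/h,1))>0$. For statistic (b), also $\liminf_n\rho((0,d/h))>0$.
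\end{assumption}

For small donuts this is no restriction. It says only that $K$ is not identically zero on $(c,1)$ or, for (b), on $(0,c)$, and otherwise $D/s$ is undefined. For large donuts the second part is automatic. The first part holds whenever $K(u)/(1-u)^\gamma$ stays between two positive constants as $u\uparrow1$, for some $\gamma\ge0$. This includes the uniform, triangular, Epanechnikov, biweight and tricube kernels.

\section{Point Estimation}\label{sec:point}

Let $\nu_j=\int_c^1u^jK(u)\,du$ and $J(u)=(\nu_2-\nu_1u)/(\nu_0\nu_2-\nu_1^2)$, and put
\[
B_K(c)=\int_c^1J(u)K(u)u^2\,du,\qquad S_K(c)=\int_c^1J(u)^2K(u)^2\,du.
\]
These constants exist exactly when Assumption~\ref{as:nd} holds for statistic (a). The following is Theorem~1 of NR. Its expansions come from the usual calculation \citep{fan1996}, which we write out for completeness.

\begin{theorem}\label{thm:point}
Let Assumptions~\ref{as:small} and \ref{as:x}--\ref{as:nd} hold, and let the second derivative of $\mu^*$ be continuous up to the cutoff on each side. Then, for statistic (a), $(D-b)/s\overset{d}{\to}N(0,1)$, and
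\[
b=h^2B_K(c)\frac{\mu^{*\prime\prime}_+-\mu^{*\prime\prime}_-}{2}+o_P(h^2),\qquad
s^2=\frac{S_K(c)}{nh}\left(\frac{\sigma_+^2}{f_+}+\frac{\sigma_-^2}{f_-}\right)+o_P\left(\frac1{nh}\right).
\]
\end{theorem}

\section{Confidence Intervals and Specification Testing}\label{sec:inference}

\subsection{Worst-Case Bias}
The bias bounds for the three procedures form a single deterministic statement. It allows any design, including one with ties.

\begin{proposition}\label{prop:bias}
Let $K$ be nonnegative, even, and zero outside $[-1,1]$. For each of the statistics (a)--(c), in every sample in which the lines defining it are unique,
\[
\sup_{\mu^*\in\mathcal F(M)}|b|=\bar b.
\]
\end{proposition}

\subsection{Coverage and Size}
For $\alpha\in(0,1)$, let $\cv_{1-\alpha}(r)$ be the number $t$ that solves $P(|N(r,1)|\ge t)=\alpha$. Given a standard error $\wh s$, the confidence interval is $[\wh\tau(h,d)\pm\cv_{1-\alpha}(\bar b/\wh s)\,\wh s\,]$, and the tests reject when $|D|/\wh s$ exceeds $\cv_{1-\alpha}(\bar b/\wh s)$.

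\begin{theorem}\label{thm:main}
Let $D$ be one of the statistics (a)--(c). Let Assumption~\ref{as:small} or~\ref{as:large} hold together with Assumptions~\ref{as:x}--\ref{as:nd}, and let $\wh s^2/s^2\to1$ in probability, uniformly over $\mathcal F(M)$. Then
\[
\limsup_{n\to\infty}\sup_{\mu^*\in\mathcal F(M)}
P\left(\frac{|D|}{\wh s}\ge\cv_{1-\alpha}\left(\frac{\bar b}{\wh s}\right)\right)\le\alpha.
\]
\end{theorem}

Statistics (a), (b) and (c) give Theorems~2, 3 and~4 of NR, respectively. The ratio $\bar b/s$ is allowed to diverge.

\begin{remark}[Role of Assumption~\ref{as:nd}]
We use Assumption~\ref{as:nd} only to show that the statistics exist and that $\max_iv_i^2/\sum_jv_j^2=o_P(1)$. NR's proof relies on the same property, which is part~(1) of their Lemma~1. Our proof therefore applies in every case in which theirs does. For large donuts, Assumptions~\ref{as:x}--\ref{as:k} alone do not suffice, even if $K>0$ on $(-1,1)$. Appendix~\ref{app:kernel} gives an example in which all three procedures have asymptotic error rates above 10\% at the nominal level of 5\%.
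\end{remark}

\section{Conclusions}\label{sec:conclusions}

The bias bounds behind donut RD inference express one fact: deleting the observations closest to the cutoff cannot raise the intercept of a line fitted to a convex function. Because this holds for arbitrary nonnegative weights, it also applies to weights that already have a hole. The formula for $\bar b$ thus remains valid when estimates with two different donut sizes are compared, provided that $\mu=\mu^*$ outside the smaller hole.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Additional Notation}
Consider points $(x_i,y_i)$ with weights $k_i\ge0$, and let $V_j=\sum_ik_ix_i^j$. The weighted least squares line, which we call the \emph{fit}, is unique when at least two distinct $x_i$ have positive weight. Its intercept is then
\begin{equation}\label{eq:intercept}
\frac{\sum_ik_i(V_2-V_1x_i)\,y_i}{V_0V_2-V_1^2}.
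\end{equation}
The fit to a function $g$ is the fit to $y_i=g(x_i)$. For $x_i<x_j$, the \emph{chord} $\ell_{ij}$ is the whole line through $(x_i,y_i)$ and $(x_j,y_j)$. In the next two lemmas all fits are assumed to be unique.

\subsection{Auxiliary Results}
The first lemma is due to \citet{jacobi1841}.

\begin{lemma}\label{lem:chords}
The fit is the average of the chords $\ell_{ij}$ with weights proportional to $k_ik_j(x_j-x_i)^2$.
\end{lemma}

\begin{proof}
The numerator of \eqref{eq:intercept} is $\sum_{i,j}k_ik_jx_j(x_j-x_i)y_i$. Pairing the terms $(i,j)$ and $(j,i)$ turns it into
\[
\sum_{x_i<x_j}k_ik_j(x_j-x_i)(x_jy_i-x_iy_j)=\sum_{x_i<x_j}k_ik_j(x_j-x_i)^2\,\ell_{ij}(0).
\]
The denominator is the same expression with all $y_i=1$. This proves the claim at $x=0$, and shifting the origin proves it at every $x$.
\end{proof}

The second lemma replaces the case analysis of NR.

\begin{lemma}\label{lem:convex}
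Let all $x_i\ge0$, let $g$ be convex on $[0,\infty)$, and let $\ell$ be the fit to $g$ with weights $k_i\ind{x_i\ge d}$. Then $\ell(0)$ is at most each of the following:
\begin{enumerate}
\item[(a)] $g(0)$;
\item[(b)] the intercept of the fit to $g$ with weights $k_i$;
\item[(c)] the intercept of the fit to $g$ with any nonnegative weights that vanish for $x_i>d$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $d\le x_i<x_j$, the function $g-\ell_{ij}$ is convex and vanishes at $x_i$ and $x_j$. It is therefore nonnegative and nonincreasing on $[0,d]$. By Lemma~\ref{lem:chords}, so is $r=g-\ell$. This gives (a).

Fitting is linear and reproduces lines, so (b) and (c) say that the corresponding fit to $r$ has a nonnegative intercept. In (b) we may replace $r(x)$ by $r(x)\ind{x<d}$: the fit depends on $r$ only through $\sum_ik_ir(x_i)$ and $\sum_ik_ix_ir(x_i)$, and in both sums the terms with $x_i\ge d$ cancel by the normal equations for $\ell$. Thus in both (b) and (c) we are fitting nonnegative, nonincreasing data. Every chord of such data has a nonnegative intercept, and by Lemma~\ref{lem:chords} so does the fit.
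\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}
On each side of the cutoff, take $x_i=|X_i|$ and $k_i=K(x_i/h)$ in Lemma~\ref{lem:convex}, with weights $K(x_i/d)$ in part (c). Let $L_+(g)$ and $L_-(g)$ be the amounts by which quantity (a), (b) or (c) of the lemma exceeds $\ell(0)$ on the right and on the left. These functionals are linear, and they are nonnegative on convex functions. Put $Q(x)=Mx^2/2$ and $g_\pm(x)=\mu^*(\pm x)$ for $x>0$, extended continuously to zero. For the statistic with the same letter,
\[
b=L_-(g_-)-L_+(g_+),\qquad \bar b=L_-(Q)+L_+(Q).
\]
Both $Q+g_\pm$ and $Q-g_\pm$ are convex, so $|L_\pm(g_\pm)|\le L_\pm(Q)$. Hence $|b|\le\bar b$, with equality for $\mu^*(x)=-Q(x)\sgn(x)$. \qed

\subsection{Normal Approximation}
Let $\lambda_n=\max_i|v_i|/(\sum_jv_j^2)^{1/2}$. Set $\lambda_n=1$ if one of the fits is not unique or all $v_i$ vanish.

\begin{lemma}\label{lem:weights}
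Under Assumption~\ref{as:small} or~\ref{as:large}, and Assumptions~\ref{as:x}, \ref{as:k} and~\ref{as:nd}, $\lambda_n=o_P(1)$.
\end{lemma}

\begin{proof}
Call $(d,h)$ and its mirror image \emph{windows}, and for statistics (b) and (c) also $(0,d)$ and its mirror image. Almost surely, $v_i=0$ for all $X_i$ outside the windows. By \eqref{eq:intercept}, on each window $I$ we have $v_i=k(X_i)p(X_i)$ for a random affine function $p$. Here $k=K(\cdot/h)$, except that $k=K(\cdot/d)$ inside the hole for statistic (c).

Let $\bar k=\sup_Ik$. There is a constant $\theta>0$ such that, for large $n$, the average of $k$ over $I$ is at least $2\theta\bar k>0$. This is Assumption~\ref{as:nd} for $K(\cdot/h)$, and it holds for $K(\cdot/d)$ because $K$ is a bounded, even density. So $\{x\in I:k(x)\ge\theta\bar k\}$ has measure at least $\theta|I|$. Cut this set into three consecutive parts of equal measure. The number of observations in each part is binomial, with mean tending to infinity because $n|I|\to\infty$. The smallest such number $N$ over all windows therefore tends to infinity in probability.

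Suppose that $N\ge1$. Then all fits are unique. Moreover, the $v_i$ do not all vanish. For (a) and (c), they sum to one over $(d,h)$. For (b), they equal $-w_i(h,0)$ on $(0,d)$, so there $p$ is not identically zero and has at most one root.

The first and last parts of $I$ are at least $\theta|I|/3$ apart. If $p$ is not constant, its root is thus at distance at least $\theta|I|/6$ from one of them. For $x$ in that part and any $y\in I$,
\[
|p(y)|\le(1+6/\theta)|p(x)|\qquad\text{and}\qquad k(y)\le k(x)/\theta.
\]
If $p$ is constant, this holds for either part. Hence, for every $i$, at least $N$ indices $j$ satisfy $|v_i|\le\theta^{-1}(1+6/\theta)|v_j|$. It follows that $\lambda_n\le\theta^{-1}(1+6/\theta)N^{-1/2}$.
\end{proof}

From now on we work on the event $\{\lambda_n<1\}$, which depends only on $\mathcal X_n$ and has probability tending to one. Let $\Phi$ be the standard normal distribution function and $\delta=\min(q-2,1)$. For independent centered variables $\xi_i$ whose variances sum to one, the Berry--Esseen inequality \citep[Chapter~V]{petrov1975} states that $\sup_t|P(\sum_i\xi_i\le t)-\Phi(t)|\le A\sum_i\E|\xi_i|^{2+\delta}$, with $A$ an absolute constant. Apply it, given $\mathcal X_n$, to $\xi_i=v_i(Y_i-\mu(X_i))/s$. This yields
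\begin{equation}\label{eq:normal}
\sup_t\left|P\left(\frac{D-b}{s}\le t\,\Big|\,\mathcal X_n\right)-\Phi(t)\right|
\le C\,\frac{\sum_i|v_i|^{2+\delta}}{(\sum_iv_i^2)^{1+\delta/2}}\le C\lambda_n^\delta,
\end{equation}
where $C$ depends only on the constants in Assumption~\ref{as:y}. By Lemma~\ref{lem:weights} and bounded convergence, $\E\lambda_n^\delta\to0$.

\subsection{Proof of Theorem~\ref{thm:point}}
Asymptotic normality follows from \eqref{eq:normal}. For the expansions, consider the observations with $X_i\ge0$, and let $U_i=X_i/h$. For bounded measurable $\psi$,
\[
\frac1{nh}\sum_i\psi(U_i)\ind{c\le U_i\le1}\overset{P}{\to}f_+\int_c^1\psi(u)\,du,
\]
since the mean converges and the variance is $O(1/(nh))$. Using this in \eqref{eq:intercept} with $x_i=U_i$ gives
\[
nh\,v_i=K(U_i)\ind{U_i\ge c}\big(J(U_i)/f_++o_P(1)\big)
\]
uniformly in $i$. Using it again gives
\[
\sum_i|v_i|=O_P(1),\qquad \sum_iv_iU_i^2\overset{P}{\to}B_K(c),\qquad nh\sum_iv_i^2\overset{P}{\to}S_K(c)/f_+.
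\]
Uniformly on $(0,h]$, we have $\mu^*(x)=\mu^*_++\mu^{*\prime}_+x+\mu^{*\prime\prime}_+x^2/2+o(h^2)$ and $\sigma^2(x)=\sigma_+^2+o(1)$. As fitting reproduces lines, the right intercept has conditional bias $h^2B_K(c)\mu^{*\prime\prime}_+/2+o_P(h^2)$ and conditional variance $(S_K(c)\sigma_+^2/f_++o_P(1))/(nh)$. The left intercept is treated by reflection. The biases subtract and the variances add. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
For $u>0$, define the $p$-value
\[
\pi(u)=\Phi\left(\frac{\bar b-|D|}{u}\right)+\Phi\left(\frac{-\bar b-|D|}{u}\right).
\]
For $a\in(0,1)$, we have $\pi(u)\le a$ if and only if $|D|/u\ge\cv_{1-a}(\bar b/u)$. The probability $P(|N(r,1)|\ge t)$ is nondecreasing in $|r|$, and $|b|\le\bar b$ by Proposition~\ref{prop:bias}. So \eqref{eq:normal} gives
\[
P(\pi(s)\le a\mid\mathcal X_n)\le a+2C\lambda_n^\delta.
\]
Since $|z\Phi'(z)|\le1/2$ for all $z$, the derivative of $\pi$ with respect to $\log u$ is at most one in absolute value. Hence $|\pi(\wh s)-\pi(s)|\le|\log(\wh s/s)|$. For every $\eta\in(0,1-\alpha)$, we conclude that
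\[
P(\pi(\wh s)\le\alpha)\le\alpha+\eta+2C\,\E\lambda_n^\delta+P(\lambda_n=1)+P(|\log(\wh s/s)|>\eta).
\]
The last three terms tend to zero uniformly over $\mathcal F(M)$, and $\eta$ is arbitrary. \qed

\section{Additional Details on the Kernel Condition}\label{app:kernel}

This appendix is not needed for the proofs above. It shows that Assumption~\ref{as:nd} cannot simply be deleted from Theorem~\ref{thm:main}.

Let $d=1$ and $h=1+n^{-3/4}$, and let $K(u)$ be proportional to $\exp(-1/(1-|u|))$ on $(-1,1)$. Let $X_i$ be uniform on $(-2,2)$. Let $Y_i$ be independent of $X_i$, equal to $4$ and $-4$ with probability $1/32$ each, and zero otherwise. Then $\mu=0$ and $\sigma^2=1$. With $\mu^*=0$ and $\wh s=s$, all conditions of Theorem~\ref{thm:main} other than Assumption~\ref{as:nd} hold.

\begin{proposition}
In this example, each of the statistics (a)--(c) exists with probability tending to one, and $\liminf_nP(|D|/s>\cv_{0.95}(\bar b/s))>0.1$.
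\end{proposition}

\begin{proof}
Let $x_1<x_2<\cdots$ be the observations in $(1,h)$. Their weights $k_i=K(x_i/h)$ are decreasing. The first three spacings of the sample to the right of $1$, multiplied by $n$, converge in distribution to exponential variables. So, with probability tending to one, $x_3$ exists and both $x_2-x_1$ and $x_3-x_2$ exceed $n^{-5/4}$. In that case
\[
\frac{k_3}{k_2}=\exp\left(-\frac{h(x_3-x_2)}{(h-x_2)(h-x_3)}\right)\le\exp(-n^{1/4}).
\]
Every pair $i<j$ other than $(1,2)$ has $k_ik_j\le k_1k_3$. Its share of the average in Lemma~\ref{lem:chords} is therefore at most $n^{5/2}\exp(-n^{1/4})(x_j-x_i)^2$. The coefficients of $y_i$ and $y_j$ in $\ell_{ij}(0)$ are $x_j/(x_j-x_i)$ and $-x_i/(x_j-x_i)$. Summing over at most $n^2$ pairs, we find that the donut weights on the right differ from the two coefficients of $\ell_{12}(0)$ by $o(1)$ in the norm $\|\cdot\|_1$. The same holds on the left, up to sign.

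By \eqref{eq:intercept} and the law of large numbers, $\sum_i|w_i(h,0)|$ and $\sum_i|w_i(d,0)|$ are $O_P(1)$. For each statistic we thus have $\|v-\tilde v\|_1=O_P(1)$, where $\tilde v$ has two nonzero entries on each side of the cutoff. The absolute values of the two entries on a given side exceed $n^{3/4}$, and their ratio tends to one. Hence $s=\|\tilde v\|_2(1+o_P(1))$ diverges, and two of the four entries are at least $(1/2-o_P(1))s$ in absolute value.

The chords of $x^2$ have intercepts $-x_ix_j\in[-h^2,0]$, so $0\le\bar b\le Mh^2$ by Lemma~\ref{lem:chords} and Proposition~\ref{prop:bias}. The critical value therefore converges in probability to $\cv_{0.95}(0)<1.97$.

Now consider the event that exactly one of the four outcomes weighted by $\tilde v$ is nonzero, and that it belongs to one of the two large entries. Given $\mathcal X_n$, this event has probability $2\cdot\frac1{16}\cdot(\frac{15}{16})^3>0.1$. On it, $|D|/s\ge2-o_P(1)$, because all outcomes are bounded by $4$ in absolute value.
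\end{proof}

\end{document}
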